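# The Optimal Regret of Least-Squares Oracles in Smoothed Piecewise Affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block, Simchowitz and Tedrake showed that a learner which repeatedly fits a piecewise affine model to its history can achieve regret $\tilde O(T^{35/36})$, provided the covariates are $\sigma$-directionally smooth and the modes are $\Delta$-separated. We determine how far this can be improved. Assuming that learning with errors is hard, the optimal rate for polynomial-time learners with this oracle is
$$\min\{T,\ (T/\sigma\Delta)^{2/3}\},$$
up to factors polynomial in the other parameters and $T^{o(1)}$. The lower bound holds even when the oracle is exact, and it shows that the separation assumption is necessary. The matching upper bound is unconditional. Our main tool is a way of using zero-mean noise to steer the global least-squares solution through a long sequence of models, each of which fits the past and is useless on the next hard example.

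## 1 Introduction

Piecewise affine (PWA) models describe systems that switch abruptly between a few linear behaviors, such as robots making and breaking contact. They are usually learned by running a batch solver on the data collected so far. It is therefore natural to ask how well one can predict online, given such a solver and polynomial additional time.

Block, Simchowitz and Tedrake [BST23] formalized this question with an empirical risk minimization (ERM) oracle. Under the directional smoothness condition of [BS22], and assuming that the modes have separated parameters, they obtained regret $\tilde O(T^{35/36})$ with polynomial dependence on all problem parameters. They left the right exponent open, and argued informally that separation would be hard to remove. Later work obtained better rates by changing the problem. With an oracle that also accepts linear perturbations of its objective, [BRS23] achieve regret of order $T^{2/3}$ for bounded piecewise Lipschitz losses, without separation. Under classical smoothness, [BRS24] show that ERM alone has error of order $\sqrt T$, but the classical smoothness parameter is typically exponentially small in the dimension.

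Offline fitting is known not to imply efficient online learning for specially designed classes [Blu94, HK16, FHQR24, VSGR26]. Intersections of halfspaces are known to be hard to learn under lattice assumptions [KS09, Tie24]. Neither line of work settles our question. The first does not concern PWA models. The second uses independent samples, on which an ERM oracle solves the problem at once.

**Contributions.** We identify the optimal exponents of $T$, $\sigma$ and $\Delta$ for learners that call the oracle on their history, as the algorithm of [BST23] does.

- Our main result, Theorem 3, is a lower bound of $\min\{T,(T/\sigma\Delta)^{2/3}\}$ under the learning with errors (LWE) assumption. It applies to every polynomial-time learner, proper or not, and to an exact oracle.
- Theorem 1 gives an algorithm attaining this rate, improving $35/36$ to $2/3$ with the same oracle.
- Without separation, no exponent below one is possible. This remains true if the learner may reweight its data arbitrarily (Proposition 4).

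**Key challenges.** The oracle solves an intractable problem, and the true model contains a decryption key, so one expects a least-squares fit to expose the key. With noiseless data, the oracle could choose an unhelpful minimizer among many. Our exponent $2/3$ requires noise, however. The exact minimizer is then decided by how each model overfits, and we must control it on every prefix.

**Our techniques.** A smooth adversary can place $N$ of its $T$ points within distance $\sigma N/T$ of a hyperplane. Modes that agree on this hyperplane differ by about $\Delta\sigma N/T$ on those points. Noise hides the difference while $N(\Delta\sigma N/T)^2\ll1$, which gives $N\approx(T/\sigma\Delta)^{2/3}$.

We make these points ciphertexts of Regev's scheme [Reg09], in the spirit of [KS09]. A tree of keys supplies *decoy* models that decrypt the past but not the future. This device is close to Blum's construction [Blu94] and to the complete-subtree method of [NNL01].

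The new ingredient forces the oracle to return a decoy. We insert noisy points, called *anchors*, such that a competitive model can fit the noise of an anchor only if its whole classifier is close to the corresponding decoy. Each new anchor moves the global minimizer to the next decoy.

## 2 Setting

We use the model of [BST23] without non-stochastic corruptions. In round $t$ the learner sees $x_t\in\mathbb R^d$, predicts $\hat y_t\in\mathbb R^m$, and observes
$$y_t=f^\star(x_t)+e_t,\qquad f^\star(x)=\Theta^\star_{g^\star(x)}\bar x,\qquad \bar x=(x,1).$$
Here $g^\star(x)\in[K]$ is the index of the largest of $K$ affine scores, with ties broken by index. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\|\hat y_t-f^\star(x_t)\|^2$. Let $\mathcal F$ be the class of such models whose matrices have Frobenius norm at most $R$. Our results hold whether or not the scores are required to have unit-norm weights.

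**Assumption 1 (Oracle).** Given a prefix $(x_{1:s},y_{1:s})$, the oracle returns $\hat f=(\hat g,\hat\Theta_{1:K})\in\mathcal F$ whose total squared loss on the prefix is within $\varepsilon_{\rm orac}$ of the minimum over $\mathcal F$. It is *exact* if $\varepsilon_{\rm orac}=0$.

A learner is *efficient* if it runs in randomized time polynomial in $T$ and the problem parameters. It sees the raw data and may call the oracle on any observed prefix. Real numbers are supplied to polynomially many bits, and a guarantee must hold for every such rounding. We ignore rounding in the upper bound.

**Directional smoothness.** The covariates may be dependent, but cannot concentrate near a hyperplane.

**Assumption 2.** For all unit vectors $w$, all $c\in\mathbb R$ and all $r>0$, we have $\mathbb P(|\langle w,x_t\rangle-c|\le r\mid x_{1:t-1})\le r/\sigma$.

**Further assumptions.** We take $\sigma,\Delta\le1\le B,R,\nu$.

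**Assumption 3.** Given the past and $x_t$, the noise $e_t$ is centered and $\nu^2$-sub-Gaussian.

**Assumption 4.** We have $\|\bar x_t\|\le B$ and $f^\star\in\mathcal F$.

**Assumption 5.** For $i\ne j$, we have $\|\Theta_i^\star-\Theta_j^\star\|_F\ge\Delta$.

The lower bounds use decisional LWE with polynomial modulus [Reg09].

**Assumption 6 (LWE).** There are a modulus $8\le q\le\mathrm{poly}(\kappa)$ and an efficiently samplable integer error $\chi\in[-q/16,q/16]$ with the following property. For uniform $\mathbf s\in\mathbb Z_q^\kappa$, polynomial-size circuits have negligible advantage in distinguishing polynomially many samples $(\alpha,\langle\alpha,\mathbf s\rangle+\chi\bmod q)$, with $\alpha$ uniform, from uniform pairs.

Throughout, $C$ denotes universal constants, and
$$\Gamma=\min\{T,(T/\sigma\Delta)^{2/3}\},\qquad \Lambda=\log\frac{2dmKBR\nu T}{\sigma\delta}.$$

## 3 Algorithm and Guarantees

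Like [BST23], we match fitted modes across oracle calls by comparing their matrices. Like [BS22], we learn the pairwise boundaries by cutting planes. To tolerate wrong labels, we wait for many apparent mistakes and then cut with a random one. The integers $n_0$ and $U$ are set in Appendix D.

> **Algorithm 1.** Keep a dictionary of at most $K$ matrices, initially empty, whose positions $a\in[K]$ are called *names*. For each pair of names keep an ellipsoid, whose center defines a halfspace deciding which name *beats* the other at $x$. For each name keep a matrix $M_a$.
>
> 1. In round $t$, let $a_t$ be the name that beats all others at $x_t$, or $1$ if there is none. Predict $M_{a_t}\bar x_t$. Update $M_{a_t}$ by a gradient step on the square loss, projected to the ball of radius $R$.
> 2. Every $n_0$ rounds, call the oracle on the history. Each fitted piece containing at least $Kn_0$ points takes the name of a dictionary entry within $\Delta/2$ of its matrix. If there is none, its matrix becomes a new entry.
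> 3. After this call, let $W$ be the set of rounds $t$ since the last cut whose fitted piece has a name other than $a_t$. If $|W|\ge2UK^2n_0$, draw $t\in W$ uniformly. Let $a$ be the name of its piece, and find $a'$ that beats $a$ at $x_t$. Cut the ellipsoid of $\{a,a'\}$ with the constraint that $a$ should win at $x_t$.
> 4. After every $U$ cuts, reset all ellipsoids.

**Theorem 1 (Regret Bound).** *Under Assumptions 1–5, Algorithm 1 is efficient, makes at most $T^{1/3}$ oracle calls, and with probability at least $1-\delta$ satisfies*
$$\mathrm{Reg}_T\le\mathrm{poly}(d,m,K,B,R,\nu,\Lambda)\,(1+\varepsilon_{\rm orac})^{1/3}\,\Gamma.$$

The exponent comes from the following estimate. It is useful for clusters of about $T^{2/3}$ points, whereas its counterpart in [BST23] needs about $T^{8/9}$.

**Theorem 2 (Parameter Recovery).** *Let $\beta=2\varepsilon_{\rm orac}+C\nu^2mK^2d\Lambda^2$. Under Assumptions 1–4, with probability at least $1-\delta$ the following holds for every prefix and all $i,j$. If $I_{ij}=\{t\le s:\hat g(x_t)=i,\ g^\star(x_t)=j\}$ has at least $Cd\Lambda$ elements, then*
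$$\|\hat\Theta_i-\Theta^\star_j\|_F^2\le\frac{C\beta B^2T^2}{\sigma^2|I_{ij}|^3}.$$

### 3.1 Lower Bounds

**Theorem 3 (Main Result).** *Suppose Assumption 6 holds. Fix $\epsilon\in(0,1)$ and an efficient learner. For all large $T$ and all $\sigma,\Delta\in[1/T,1]$, there are an exact oracle and an instance satisfying Assumptions 2–5, with $m=\nu=1$ and $d,K,B,R\le T^\epsilon$, on which*
$$\mathbb E\,\mathrm{Reg}_T\ge T^{-\epsilon}\,\Gamma.$$
*This holds even if the learner is told $\Theta^\star_1,\dots,\Theta^\star_K$.*

Taking $\sigma=\Delta=1$ rules out every bound $\mathrm{poly}(d,K,B,R)\cdot T^{2/3-c}$ with $c>0$. Taking $\sigma=1$ and $\Delta=T^{-1/2}$ rules out every bound $\mathrm{poly}(d,K,B,R,\log(1/\Delta))\cdot T^{1-c}$. Two variants follow from the same construction.

**Proposition 4.** *Suppose Assumption 6 holds.*

*(a) Theorem 3 holds with i.i.d. Gaussian noise if the oracle is allowed error $\varepsilon_{\rm orac}=2d^{-2}$.*

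*(b) If the learner may request exact weighted least-squares fits, with any nonnegative weights on its observed data, then Theorem 3 holds with $\Gamma$ replaced by $\min\{T,\sqrt{T/\sigma\Delta}\}$.*

## 4 Analysis

We now construct the hard instance and reduce Theorem 3 to two propositions, proved in Appendices A and B. Theorems 2 and 1 are proved in Appendices C and D.

### 4.1 Decryption by Rounding

To encrypt a bit $b$, add $b\lfloor q/2\rfloor$ modulo $q$ to the second entry of an LWE sample, obtaining $(\alpha,\alpha')$. Let $p=\kappa\lceil\log_2q\rceil+1$ and $J=2p$. The *key* $k\in\{0,1\}^p$ lists the binary digits of $\mathbf s$, followed by a $1$. The *ciphertext* is
$$c=\tfrac2q\big((-2^i\alpha_l\bmod q)_{l,i},\ \alpha'\big)\in[0,2]^p.$$
Then $\frac q2\langle k,c\rangle\equiv\chi+b\lfloor q/2\rfloor\pmod q$. Hence $\langle k,c\rangle$ is within $1/4$ of an integer of parity $b$. That integer maximizes
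$$j\langle k,c\rangle-j^2/2=\tfrac12\langle k,c\rangle^2-\tfrac12(j-\langle k,c\rangle)^2\tag{4.1}$$
over $j\in\{0,\dots,J\}$, with margin at least $1/4$.

### 4.2 Decoys, Challenges and Anchors

Let $L=\lceil\log_2T\rceil$. The modes are a default mode $0$, a mode $F$ that will fit anchors, and *decoders* $(\ell,j)$ for $1\le\ell\le L$ and $0\le j\le J$. Thus $K=2+L(J+1)$. There are three kinds of coordinates, each with a set of *owners*:

- one coordinate $r$, owned by no mode;
- a *selector* for each mode $a$, also denoted $a$ and owned by $a$ alone;
- a block of $p+L$ *key coordinates* for each decoder, owned by that decoder and by $F$.

Let $D=L(J+1)(p+L)$ be the number of key coordinates, so $d=1+K+D$. Write $\mathbf 1_i$ for the basis vectors. For $\omega\in[0,1]^D$, let $g_\omega$ be the classifier with scores
$$S_a^\omega(x)=x_a+\sum_{\text{key coordinates }i\text{ owned by }a}\omega_ix_i.$$
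Subtracting $\frac12(0,1,\dots,1,\omega)$ from every weight vector gives them equal norms. So $g_\omega$ can also be written with unit-norm weights and zero offsets.

Choose $\kappa=\lceil T^{c_0}\rceil$, with $c_0>0$ small enough that $d\le T^{\epsilon/100}$. Asymptotic notation refers to $T\to\infty$, and $K,L=o(d)$. We may assume that $\Delta\ge d^{19}/\sqrt T$, since increasing $\Delta$ to this value reduces $\Gamma$ by a factor of at most $d^{13}$. Set
$$N=\lfloor d^{-64}\Gamma\rfloor.$$

**Decoys.** View $n\in\{0,\dots,N\}$ as an $L$-bit string, most significant bit first. Draw an independent key for every binary string of length less than $L$, and write $k[n_{<\ell}]$ for the key of the prefix $n_{<\ell}$. Define $\omega_n\in\{0,1\}^D$ by setting its block $(\ell,j)$ to $(k[n_{<\ell}],n)$ if $n_\ell=1$, and to $(0,n)$ otherwise. These vectors are distinct. The true classifier is $g^\star=g_{\omega_N}$.

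**Challenges.** For $n<N$, draw a uniform bit $b_n$. For each $\ell$ with $n_\ell=0$, let $c_{n,\ell}$ encrypt $b_n$ under $k[n_{<\ell}]$. Define $z_n\in\mathbb R^d$ to have $r=0$, selector $-1$ for mode $0$ and selector $-d^2$ for $F$. Choose its other entries so that, when block $(\ell,j)$ of $\omega$ is $(k,u)$,
$$S^\omega_{(\ell,j)}(z_n)=\begin{cases}j\langle k,c_{n,\ell}\rangle-j^2/2-J^2\,\|u_{\le\ell}-(n_{<\ell},1)\|_1,&n_\ell=0,\\-2,&n_\ell=1.\end{cases}$$
This is possible because the $\ell_1$ distance to a vertex is affine on the cube, and the selector supplies the constant term. The key entries of $z_n$ have size at most $J^2\le d$. Hence $S_F^\omega(z_n)\le-2$. Also $\|z_n\|_1=O(d^2)$.

**Lemma 4.1.** *If $n'>n$, then $g_{\omega_{n'}}$ sends $z_n$ to a decoder $(\ell,j)$ with $j\equiv b_n\pmod2$. If $n'\le n$, it sends $z_n$ to mode $0$. In both cases the margin is at least $1/4$.*

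*Proof.* A level $\ell$ with $n_\ell=0$ and $n'_{\le\ell}=(n_{<\ell},1)$ exists exactly when $n'>n$, and is then unique. At that level $\omega_{n'}$ holds the correct key, so (4.1) applies and the best score is at least $0$. Every other decoder scores at most $\max\{-2,J^2/2-J^2\}=-2$, while mode $0$ scores $-1$. ∎

**Anchors.** For $n<N$, let $z_n'$ have $r=0$ and key part $2\omega_n-(1,\dots,1)$. Its selectors are $0$ for mode $0$, $d^{-2}-\|\omega_n\|_1$ for $F$, and $-d$ for each decoder. Then $\|z_n'\|_1=O(d^2)$, and for all $\omega\in[0,1]^D$,
$$S_F^\omega(z_n')=d^{-2}-\|\omega-\omega_n\|_1,\qquad S_0^\omega(z_n')=0,\qquad S^\omega_{(\ell,j)}(z_n')\le-1.\tag{4.2}$$

**Certificates.** A *certificate of mode $a$* is an integer vector $v$ with $\|v\|_1\le2$ such that $S_a^\omega(v)\ge S^\omega_{a'}(v)$ for all $a'$ and all $\omega\in[0,1]^D$. Certificates do not depend on the keys. They will force every good fit to have a classifier close to some $g_\omega$.

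### 4.3 The Hard Instance

Number the decoders by $\mathrm{id}(\ell,j)\in\{1,\dots,K-2\}$. The true affine pieces are
$$f_0^\star=0,\qquad f_F^\star=Kr,\qquad f^\star_{(\ell,j)}=(-1)^j\big(\tfrac12+\Delta\,\mathrm{id}(\ell,j)\,r\big).$$
They are $\Delta$-separated. Put
$$A=d^{10},\quad o=d^{12}\mathbf 1_r,\quad Q=\lfloor T/d^4\rfloor,\quad \pi=8N/T,\quad \rho=\pi\sigma,\quad R=d^5.$$
In each round, $\xi$ denotes a fresh uniform sample from $[-d,d]^d$.

**Phase I.** For each mode $a$ and each of its certificates $v$, present $o+Av+2d^2\mathbf 1_a+\xi$ without noise. Do so $Q$ times if $a\ne F$, and once if $a=F$. We call these the *certificate points* of $a$. Since $\|\xi\|_1\le d^2$, every $g_\omega$ assigns them to $a$. The phase lasts at most $K(2d+1)^2Q\le T/2$ rounds.

**Phase II.** The *script* is the list $z_0',z_0,z_1',z_1,\dots,z_{N-1}',z_{N-1}$. In each remaining round, with probability $\pi$ take its next unused item $z$, if there is one, and present $Az+\rho\xi$. Otherwise present the *filler* $A\mathbf 1_0+\xi$. The noise is a uniform sign $\zeta_n$ on anchor $n$, is $\mathcal N(0,d^{-6})$ on challenges, and is zero on fillers.

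Under every $g_{\omega_n}$, the unperturbed points of Phase II have margin at least $Ad^{-2}$, so the perturbations change no label. Fillers and anchors have true mode $0$.

A unit vector has an entry of size at least $d^{-1/2}$, so $\xi$ is $2$-directionally smooth. A slab of half-width $\gamma$ therefore has conditional probability at most $\gamma/2+\pi\gamma/(2\rho)\le\gamma/\sigma$. Thus Assumptions 2–5 hold for every choice of keys, with $B=O(d^{12})$.

On challenge $n$ we have $|r|\le\rho d$, so
$$|f^\star(x_t)-(-1)^{b_n}/2|\le\lambda:=d^2\Delta\rho,\qquad N\lambda^2=64d^4N^3(\sigma\Delta/T)^2\le64d^{-188}.\tag{4.3}$$

### 4.4 Fitting Is Easy and Predicting Is Hard

**Proposition 5.** *With probability $1-o(1)$, the following holds for every prefix containing an anchor. If its last anchor is $n$, then every least-squares fit labels the prefix as $g_{\omega_n}$ does, up to renaming the modes. Its matrices are the unique ordinary least-squares solutions on these cells, and have norm at most $R$. The Gram matrix of each cell has least eigenvalue $\Omega(d^{-4})$.*

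In particular, the lower bound does not come from choosing badly among different optimal partitions. Interpret a prediction on challenge $n$ as the guess $b_n=0$ if it is positive, and $b_n=1$ otherwise.

**Proposition 6.** *Under Assumption 6, every polynomial-time predictor without an oracle guesses wrongly on at least $(1/2-o(1))N$ challenges in expectation. This holds even if it receives $\omega_0,\dots,\omega_n$ before challenge $n$.*

*Proof of Theorem 3.* Consider the following procedure. Before the first anchor, return $(g_{\omega_0},\Theta^\star)$, which has zero loss; note that $\omega_0=0$. Afterwards, read $\omega_n$ from the signs of the last anchor's key coordinates, and fit each cell of $g_{\omega_n}$ by least squares.

Let the oracle return this answer whenever it is an exact minimizer in $\mathcal F$, and any exact minimizer otherwise. By Proposition 5, with probability $1-o(1)$ it follows the procedure on every prefix, and its answers can be computed to the required precision in polynomial time.

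The learner therefore agrees with an oracle-free predictor with probability $1-o(1)$. By Proposition 6 it makes at least $(1/2-o(1))N$ wrong guesses in expectation. Each costs at least $(1/2-\lambda)^2$, so $\mathbb E\,\mathrm{Reg}_T\ge N/9$. This is $\Omega(d^{-77}\Gamma)$ for the original $\Delta$, and so exceeds $T^{-\epsilon}\Gamma$. Some fixed choice of keys attains this expectation. ∎

## 5 Discussion

Under LWE, the exponent $2/3$ is optimal for learners that fit their own history. The obstruction is computational: on our instances, the halving algorithm over the $2^D$ binary values of $\omega$ has regret $O(d)$. The lower bound lets $K$ grow as a small power of $T$. It does not apply to learners that fabricate data or perturb the oracle's objective, as in [BRS23]. We leave three questions unanswered.

- Where in $[1/2,2/3]$ is the optimal exponent when the data may be reweighted?
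- Does the lower bound hold with an exact oracle and i.i.d. Gaussian noise simultaneously?
- Does it hold when the covariates form one trajectory of a PWA dynamical system?

## A Steering the Least-Squares Solution

In this appendix a *model* has $K$ arbitrary affine scores and matrices of any norm. For a model $f$ and a prefix, put $h_t=f(x_t)-f^\star(x_t)$. The loss of $f$ minus the loss of $f^\star$ is
$$\mathcal E(f)=\sum_t(h_t^2-2e_th_t).$$
Let $\|h\|$ be the Euclidean norm of $(h_t)$, and let $H$ be the norm of its restriction to the challenges.

### A.1 Preliminary Estimates

**Lemma A.1.** *With probability $1-o(1)$, the following statements hold.*

1. *For every prefix and model, $|\sum_te_th_t|\le d^2\|h\|$. The same sum over challenges only is at most $H/d$ in absolute value.*
2. *For each certificate of a mode $a\ne F$, any set of at least $Q/K$ of its $Q$ points has $\lambda_{\min}(\sum\bar x_t\bar x_t^\top)=\Omega(Td^{-31})$.*
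3. *For every prefix, the sum of $e_t\bar x_t$ over its anchors has norm at most $dB\sqrt N$.*

*Proof.* For (1), condition on the keys and covariates. The noises are then independent. Sauer's lemma, applied to each pairwise comparison, shows that a prefix has at most $T^{CK^2d}$ labelings. For a fixed labeling, $h$ lies in a subspace of dimension at most $K(d+1)+1$.

The projection of a $\nu^2$-sub-Gaussian vector onto a $k$-dimensional subspace has squared norm at most $C\nu^2(k+\log(1/\delta))$, with probability $1-\delta$. A union bound gives $C\nu^2K^2d\log T\le\nu^2d^4$ for all these subspaces. Use $\nu=1$ for all rounds and $\nu=d^{-3}$ for the challenges.

For (2), apply Lemma C.1(3) to each group of $Q$ points, with smoothness $1$ and $\delta=1/T$. It gives the bound $\Omega(Q/(K^3B^2))$. Statement (3) fails with probability $O(d^{-2})$, by Doob's inequality. ∎

**Lemma A.2.** *Suppose an affine function $\phi$ satisfies $|\phi|\le\gamma$ on the certificate points of one mode. Then $|\phi|\le10\gamma$ on all certificate points, and the coefficient vector of $\phi$ has norm $O(d^2\gamma)$.*

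*Proof.* The certificates of $a$ include $0$, the vector $\mathbf 1_i$ when $a$ owns $i$, and $-\mathbf 1_i$ when it does not. Comparing the corresponding points gives
$$A\|\nabla\phi\|_\infty\le2\gamma+2d^2\|\nabla\phi\|_\infty,$$
so $\|\nabla\phi\|_\infty\le3\gamma/A$. A point for certificate $0$ is within $\ell_1$ distance $3A$ of every certificate point, and within $O(d^2A)$ of the origin. Both claims follow. ∎

Lemma A.2 gives the eigenvalue bound in Proposition 5.

### A.2 Proof of Proposition 5

Work on the event of Lemma A.1. Fix a prefix with last anchor $n$, and let $\hat f$ minimize $\mathcal E$ over all models. A minimizer exists because there are finitely many labelings. We will see that its matrices have norm at most $R$, so the conclusion also applies to minimizers over $\mathcal F$. Since $\mathcal E(\hat f)\le0$, Lemma A.1(1) gives
$$\|h\|\le2d^2.\tag{A.1}$$

**Step 1: the fitted pieces match the true pieces.** Put $\tau=d^{18}/\sqrt T$. Then $\tau\le\Delta/d$ and $\tau B=o(1)$. For each certificate of a mode $a\ne F$, some fitted piece contains at least $Q/K$ of its points. By (A.1) and Lemma A.1(2), the squared distance from this piece's matrix to $\Theta_a^\star$ is $O(d^{35}/T)\le\tau^2$. Choose one such piece for each $a\ne F$ and rename it $a$. By separation, these $K-1$ pieces are distinct.

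At certificate points, $r=(1+o(1))d^{12}$. There $f_F^\star$ differs from every other true piece by at least $d^{12}$, and any two other true pieces differ by at least $\Delta r$. By (A.1), a piece within $\tau$ of some $\Theta_a^\star$ with $a\ne F$ cannot contain a certificate point of $F$.

The remaining piece, which we rename $F$, therefore contains all those points, and is not within $\tau$ of any such $\Theta^\star_a$. Consequently, *for every mode $a$, each certificate of $a$ has at least one point in piece $a$.*

By Lemma A.2, piece $F$ is within $20d^2$ of $f_F^\star$ at all certificate points, and $\|\hat\Theta_F\|\le K+O(d^4)\le R$. Each other piece is within $\tau B=o(\Delta r)$ of its true counterpart, and has norm at most $R$. Hence *at any certificate point of $a$, piece $a$ has strictly smaller loss than every other piece.*

**Step 2: the classifier is close to some $g_\omega$.** Write the fitted scores as $\hat S_a(x)=\langle w_a,x-o\rangle+s_a$. Subtract a common affine function so that $s_0=0$ and, for each coordinate $i$, some non-owner of $i$ has weight zero on $i$. The classifier is not constant, so we may rescale to $\max_{a,i}|w_{a,i}|=1$.

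Let $v$ be a certificate of $a$. Piece $a$ contains a point within $\ell_1$ distance $3d^2$ of $o+Av$. Thus, for all $a'$,
$$A\langle w_a-w_{a'},v\rangle+s_a-s_{a'}\ge-6d^2.$$
Taking $v=0$ gives $|s_a-s_{a'}|\le6d^2$. It follows that
$$\langle w_a-w_{a'},v\rangle\ge-\eta,\qquad\eta:=12d^{-8}.$$
We apply this to three kinds of certificate.

- The vector $-\mathbf 1_i$ is a certificate of every non-owner of $i$. Comparing with the non-owner of weight zero shows that all weights are at least $-\eta$, and that non-owners' weights are at most $\eta$.
- The vector $\mathbf 1_i$ is a certificate of every owner of $i$. So the owners' weights on $i$ agree to within $\eta$.
- If $a$ does not own $i$, then $\mathbf 1_a+\mathbf 1_i$ is a certificate of $a$. So each owner $a'$ of $i$ satisfies $w_{a',i}\le w_{a,a}+3\eta$.

The last inequality with $a=0$ gives $w_{0,0}\ge1-3\eta$, because some weight equals $1$. With $i$ the selector of mode $0$, it then gives $w_{a,a}\ge1-6\eta$ for every $a$.

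Let $\omega$ be the key part of $w_F$, clipped to $[0,1]^D$. Every fitted weight is within $6\eta$ of the corresponding weight of $S^\omega$. A point $x$ of Phase II is a perturbation of $Az$, where $z$ is a script item or $\mathbf 1_0$, and it satisfies $\|x-o\|_1=O(d^{12})$. Since $S^\omega_a(o)=0$,
$$\hat S_a(x)/A=S_a^\omega(z)+O(d^{-6}).\tag{A.2}$$

By (A.2) and (4.2), all fillers lie in piece $0$, and each anchor lies in piece $0$ or piece $F$. Say that $\hat f$ *catches* anchor $n'$ if it lies in piece $F$. This forces $\|\omega-\omega_{n'}\|_1\le2d^{-2}$, so at most one anchor is caught.

The key entries of a challenge have size at most $d$. If anchor $n'$ is caught, the challenge scores under $\omega$ and $\omega_{n'}$ therefore differ by at most $2/d$. Lemma 4.1 now shows that *if $\hat f$ catches anchor $n'$, it labels all Phase II points in the prefix as $g_{\omega_{n'}}$ does.*

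**Step 3: the last anchor is caught.** Let $\iota=1$ if challenge $n$ is in the prefix, and $\iota=0$ otherwise. Consider the model $f_n$ with classifier $g_{\omega_n}$ and the true pieces, except that piece $F$ is
$$Kr+\zeta_n(1-r/d^{12}).$$
The contributions to $\mathcal E(f_n)$ are as follows.

- The $O(d^2)$ certificate points of $F$ have $|h_t|=O(d^{-2})$, and contribute $o(1)$.
- Anchor $n$ has $|r|\le\rho d\le8d^{-63}$, so $h_t=\zeta_n+o(1)$. It contributes $-1+o(1)$.
- By Lemma 4.1 and (4.3), $H^2=\iota/4+o(1)$. By Lemma A.1(1), the challenges contribute $\iota/4+o(1)$.
- All other points have $h_t=0$.

Hence
$$\mathcal E(\hat f)\le\mathcal E(f_n)=-1+\iota/4+o(1).\tag{A.3}$$

We next bound $\mathcal E(\hat f)$ from below. Noiseless points contribute at least $0$. A caught anchor contributes at least $-1$. The other anchors lie in piece $0$, where $\|\hat\Theta_0\|\le\tau$. By Lemma A.1(3), they contribute at least
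$$-2\tau(dB\sqrt N+B)=-O\big(d^{31}\sqrt{N/T}\big)=-o(1).$$
The challenges contribute at least $H^2-2H/d\ge-d^{-2}$.

If no anchor is caught, then $\mathcal E(\hat f)\ge-o(1)$, contradicting (A.3). If an anchor $n'<n$ is caught, then by Step 2 and Lemma 4.1 at least $1+\iota$ challenges lie in piece $0$. Each has $|h_t|\ge1/2-o(1)$, so
$$\mathcal E(\hat f)\ge-1+(1+\iota)/4-o(1),$$
again contradicting (A.3). Therefore anchor $n$ is caught.

**Step 4: conclusion.** Replace the classifier of $\hat f$ by $g_{\omega_n}$, keeping its matrices. By Steps 2 and 3, no label in Phase II changes. By Step 1, any changed label in Phase I would strictly reduce the loss. So no label changes at all. The matrices must then solve least squares on each cell, and Lemma A.2 makes these solutions unique. ∎

## B Hardness of Prediction

*Proof of Proposition 6.* Define an *ideal* experiment in which the response to challenge $n$ is $(-1)^{b_n}/2+\mathcal N(0,d^{-6})$. By (4.3), the Kullback–Leibler divergence between the real and ideal experiments, including all keys and bits, is at most $N\lambda^2d^6/2=o(1)$. By Pinsker's inequality, it suffices to analyze the ideal experiment.

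Fix $n$, and call the keys $k[n_{<\ell}]$ with $n_\ell=0$ *protected*. If such a key is used to define $\omega_{n'}$, then $n'$ begins with $(n_{<\ell},1)$, so $n'>n$. Thus no protected key is used in $\omega_0,\dots,\omega_n$.

Everything the predictor sees before guessing $b_n$ can therefore be generated in polynomial time from LWE samples for the protected keys. The simulator draws the other keys, the bits and the perturbations itself. Ideal responses require no decryption.

Replace the samples for the protected keys by uniform pairs, one key at a time. There are at most $L$ such keys and $T=\mathrm{poly}(\kappa)$. Assumption 6 shows that the probability of a wrong guess changes negligibly, uniformly in $n$. Every encryption of $b_n$ uses a protected key, so after the replacement $b_n$ is independent of the predictor's view. The guess is then wrong with probability $1/2$, given that challenge $n$ is presented.

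Finally, Phase II lasts at least $T/2$ rounds and $\pi T/2=4N\to\infty$. So all $2N$ script items are presented with probability $1-o(1)$. Summing over $n$ completes the proof. ∎

*Proof of Proposition 4.* In both parts, remove the anchors, and let $n$ denote the number of challenges in the data available to the oracle. The oracle will use only $\omega_n$, which Proposition 6 allows us to reveal.

(a) Use noise $\mathcal N(0,d^{-6})$ in every round. As in Lemma A.1(1), with probability $1-o(1)$ we have $|\sum e_th_t|\le\|h\|/d$ for all prefixes and models. Then every model has $\mathcal E\ge-d^{-2}$. The model $(g_{\omega_n},\Theta^\star)$ has $\|h\|^2\le4N\lambda^2$, and hence $\mathcal E\le d^{-2}$. Let the oracle return it whenever it is a valid answer, and an exact minimizer otherwise. Conclude as for Theorem 3.

(b) Also remove Phase I, keep the original $\Delta$, and set $N=\lfloor d^{-2}\min\{T,\sqrt{T/\sigma\Delta}\}\rfloor$. On a challenge with bit $b$, write $f^\star(x_t)=(-1)^b/2+\mu$, where $|\mu|\le\lambda$. Let
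$$y_t=(-1)^b/2+\mathrm{sign}(\mu)\cdot\mathrm{Bernoulli}(|\mu|).$$
The noise is centered and $1$-sub-Gaussian. Since $N\lambda=8d^2N^2\sigma\Delta/T=o(1)$, all the Bernoulli variables vanish with probability $1-o(1)$.

On that event, $g_{\omega_n}$ with constant pieces $(-1)^j/2$ for decoders and $0$ otherwise interpolates the data. It is therefore an exact minimizer for every choice of weights. The proof of Proposition 6 applies with ideal responses $(-1)^b/2$, giving expected regret at least $N/9$. ∎

## C Parameter Recovery

The covering arguments below adapt the disagreement covers of [BST23]. Here and in Appendix D, we absorb constant multiples of $\delta$ into $C\Lambda$.

**Lemma C.1.** *Suppose Assumption 2 holds and $\|\bar x_t\|\le B$.*

1. *For each unit $v\in\mathbb R^{d+1}$ and $r>0$, we have $\mathbb P(|\langle v,\bar x_t\rangle|\le r\mid x_{1:t-1})\le4Br/\sigma$.*
2. *With probability $1-\delta$, for all such $v$ and $r$, at most $C(BTr/\sigma+d\Lambda)$ rounds satisfy $|\langle v,\bar x_t\rangle|\le r$.*
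3. *On this event, every $I\subseteq[T]$ with $|I|\ge4Cd\Lambda$ satisfies $\lambda_{\min}(\sum_{t\in I}\bar x_t\bar x_t^\top)=\Omega(\sigma^2|I|^3/(BT)^2)$.*

*Proof.* (1) Write $v=(v',v_0)$. If $\|v'\|\ge1/(4B)$, use Assumption 2. Otherwise $|\langle v,\bar x_t\rangle|>1/2$ always, and the bound is trivial for $r>1/2$.

(2) Put $r_0=\sigma/(BT)$, and take an $(r_0/B)$-net $\mathcal V$ of the sphere with $\log|\mathcal V|\le Cd\Lambda$. For $v\in\mathcal V$ and $k\in[T]$, let $Z$ count the rounds with $|\langle v,\bar x_t\rangle|\le kr_0$. By (1), $\mathbb E\exp(Z)\le\exp(7k)$. A union bound gives $Z\le7k+\log(T|\mathcal V|/\delta)$ for all these pairs. For general $(v,r)$, use the nearest net point and $k=\lceil r/r_0\rceil+1$. The claim is trivial if $k>T$.

(3) Take $r=\sigma|I|/(4CBT)$. By (2), for every unit $v$, at least half of $I$ has $|\langle v,\bar x_t\rangle|>r$. ∎

*Proof of Theorem 2.* Define $\psi_t(h)=4\langle e_t,h\rangle-\|h\|^2$. If $h_t$ is determined by the past and $x_t$, then $\exp(\sum_{t\le s}\psi_t(h_t)/8\nu^2)$ is a supermartingale. So with probability $1-\delta$,
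$$\max_{s\le T}\sum_{t\le s}\psi_t(h_t)\le8\nu^2\log(1/\delta).\tag{C.1}$$
Also $\max_t\|e_t\|\le E:=C\nu\sqrt{m\Lambda}$ with probability $1-\delta$.

Off a hyperplane, each pairwise comparison of a classifier is the sign of $\langle v,\bar x\rangle$ for a unit vector $v$. Constant comparisons use $v=\pm(0,\dots,0,1)$. Given $f\in\mathcal F$, round these vectors to $\mathcal V$, and round its matrices to a $1/(B^2RT)$-net of the ball of radius $R$.

Call $x$ *exceptional* if $|\langle v,\bar x\rangle|\le r_0$ for one of the rounded vectors. Elsewhere, rounding preserves all comparisons. Let $h'$ be zero at exceptional points, and the rounded model minus $f^\star$ elsewhere. These functions form a fixed family of size $\exp(CmK^2d\Lambda)$, so we can apply (C.1) to all of them by a union bound.

Put $h=f-f^\star$. By Lemma C.1(2), there are at most $CK^2d\Lambda$ exceptional rounds. Each has $\psi_t(h(x_t))\le4E^2$. In every other round,
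$$|\psi_t(h(x_t))-\psi_t(h'(x_t))|\le(4E+4)/T.$$
Thus $\sum_{t\le s}\psi_t(h(x_t))\le C\nu^2mK^2d\Lambda^2$ for all $s$ and all $f\in\mathcal F$.

For the oracle's answer, Assumption 1 gives
$$\sum_{t\le s}\|h(x_t)\|^2\le2\varepsilon_{\rm orac}+\sum_{t\le s}\psi_t(h(x_t))\le\beta.$$
The left side is at least $\|\hat\Theta_i-\Theta_j^\star\|_F^2\,\lambda_{\min}(\sum_{t\in I_{ij}}\bar x_t\bar x_t^\top)$. Lemma C.1(3) finishes the proof. ∎

## D Mode Prediction and the Proof of Theorem 1

For a sufficiently large $C$, set
$$n_0=\Big\lceil Cd\Lambda+C\big(\beta B^2T^2/\sigma^2\Delta^2\big)^{1/3}\Big\rceil,\qquad U=\lceil CK^2d^2\Lambda\rceil.$$
Since $n_0\ge T^{2/3}$, there are at most $T^{1/3}$ oracle calls. On the event of Theorem 2, $|I_{ij}|\ge n_0$ implies $\|\hat\Theta_i-\Theta_j^\star\|_F\le\Delta/5$.

**Names are consistent.** A named piece $i$ has $|I_{ij}|\ge n_0$ for some $j$, and separation makes this $j$ unique. The matrices of two named pieces, possibly from different calls, are within $2\Delta/5$ if they have the same $j$. Otherwise they are at least $3\Delta/5$ apart. So dictionary entries correspond to distinct true modes. Extend this correspondence to a bijection, and identify names with modes. At each call, at most $K^2n_0$ points are misnamed and at most $K^2n_0$ are unnamed.

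**There are few cuts.** Let $v^\star_{ij}$ be the unit vectors of the true comparisons. By Lemma C.1(1), with probability $1-\delta$,
$$|\langle v_{ij}^\star,\bar x_t\rangle|>\gamma:=\sigma\delta/(4BK^2T)\qquad\text{for all }i\neq j\text{ and all }t.$$
We use the standard volume argument [MT94]. Start each ellipsoid as the ball of radius $2$. A central cut from a correctly named point retains the ball of radius $\gamma/B$ around $v^\star_{ij}$. It also multiplies the volume by at most $\exp(-1/(2d+4))$. So fewer than $U$ correct cuts can follow a reset before an incorrect one occurs.

Call a cut *unlucky* if at most a $1/(2U)$ fraction of $W$ is misnamed, yet a misnamed point is drawn. Given the history at a reset, the next $U$ cuts include an unlucky one with probability at most $1/2$. On the events above, every completed run of $U$ cuts includes one. Thus, except with additional probability $\delta$, there are at most $CU\Lambda$ cuts.

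**There are few mode errors.** Consider the rounds between consecutive cuts, or before the first, or after the last. At the last call in this interval that did not cause a cut, $|W|<2UK^2n_0$. The interval then contained at most $|W|+2K^2n_0$ rounds with $a_t\ne g^\star(x_t)$, and it continues for at most $n_0$ more rounds. An interval with no such call has length at most $n_0$. The total number of mode errors is therefore
$$M\le CU^2K^2\Lambda n_0\le CK^6d^4\Lambda^3n_0.$$

**Regret.** The gradients in Step 1 of the algorithm have norm at most $G=2B(2BR+E)$. With step size $R/(G\sqrt T)$, projected online gradient descent has regret at most $CRG\sqrt T$ against every matrix in the ball [Zin03]. Compare the predictions for name $a$ with $\Theta^\star_a$. This gives
$$\sum_t\big(\|\hat y_t-y_t\|^2-\|e_t\|^2\big)\le CKRG\sqrt T+M(2BR+E)^2.$$
By (C.1) with $h_t=\hat y_t-f^\star(x_t)$, the regret is at most twice this quantity plus $8\nu^2\log(1/\delta)$. Substituting $M$ and $n_0$, and using the trivial bound $\mathrm{Reg}_T\le4B^2R^2T$, proves Theorem 1. ∎
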